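\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\SSet}{\mathcal{S}}

\title{Sharp generalized dwell-time conditions for impulsive systems with stable flow and nonlinear Lyapunov rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider impulsive systems with an ISS-Lyapunov function that decreases along the flow and has given nonlinear rates. The impulse times are restricted by a general upper bound on the number of impulses per time window. We assume that the time which the flow needs to compensate a jump is a monotone function of the Lyapunov level near zero and near infinity, as it is for all rational rates. We prove that all such systems are uniformly input-to-state stable if and only if a pointwise inequality holds and two scalar recursions have no solutions which stay near infinity and near zero, respectively.

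No dwell-time margin is required, and the compensation time may be unbounded. For margins which vanish at a power rate we find the critical order and the critical constant of the admissible excess of impulses.
\end{abstract}

\section{Introduction}

Many processes evolve continuously most of the time and change abruptly at isolated instants. If these instants are prescribed independently of the state, one speaks of an impulsive system, see \cite{SaP95}. Robustness of such systems with respect to disturbances is usually expressed by input-to-state stability (ISS), a notion due to Sontag \cite{Son89}. When the flow is stabilizing and the jumps are not, ISS can be expected only if the impulses are sufficiently rare. Dwell-time conditions make this requirement precise.

For exponential ISS-Lyapunov functions an average dwell-time (ADT) condition was obtained in \cite{HLT08}. Dashkovskiy and Mironchenko \cite{DaM12,DaM13} replaced it by a generalized ADT condition, in which the number of impulses in a window is bounded by a not necessarily affine function of the length of the window. For Lyapunov functions with a nonlinear flow rate $\varphi$ and a nonlinear jump rate $\alpha$, their main theorem \cite[Theorem 1]{DaM12} gives ISS for each sequence with $t_{i+1}-t_i\ge\theta$, provided that
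\begin{equation}\label{margin}
\sup_{a>0}G(a)<\theta,\qquad\text{where}\quad G(a):=\int_a^{\alpha(a)}\frac{ds}{\varphi(s)}.
\end{equation}
This was extended to average-type conditions in \cite{FeB19} and made uniform over the sequences in \cite{MaH20}. The strongest result of this kind known to us is due to Mancilla-Aguilar, Haimovich and Feketa \cite[Theorem 4.1]{MHF20}, who also treat time-varying systems. In the time-invariant case it states that \eqref{margin} implies uniform ISS over every family of sequences whose impulse frequency is eventually uniformly bounded by $1/\theta$. Switched impulsive systems are studied under a similar margin in \cite{ABT24}, where ISS for a fixed switching signal is also characterized by time-varying Lyapunov functions. Sufficient conditions for Lyapunov stability in certain critical cases can be found in \cite{DvS11}.

Condition \eqref{margin} uses only the supremum of $G$ and the asymptotic frequency of the impulses. It gives no information if $\sup G=\theta$, and it cannot be satisfied if $G$ is unbounded. Both situations occur for simple polynomial systems, and we will see that the frequency alone does not decide stability in them.

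In this paper we consider nonlinear positive definite rates together with general constraints $t_{i+k}-t_i\ge\ell_k$. If $G$ is monotone near zero and near infinity, we give a \emph{necessary and sufficient} condition for all systems with these rates to be uniformly ISS (Theorem~\ref{main}). Only three impulse patterns have to be tested: the periodic one, the one in which every impulse comes as early as possible, and the mirror image of the latter. An example shows that the monotonicity assumption cannot be omitted.

For classes with a finite asymptotic dwell-time $\theta$ we then make the criterion explicit. Theorem~\ref{pointwise} determines the classes for which the pointwise inequality $G<\theta$ suffices for all rates. Theorem~\ref{power} gives the critical size of $k\theta-\ell_k$ when $\theta-G$ decays monotonically at a power rate. For the example from \cite{DaM12}, which was shown there to be ISS for dwell-times greater than $1$, we prove that uniform ISS under the constraint $t_{i+k}-t_i\ge k-C\sqrt k$ holds if and only if $C<\sqrt6$.

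Several tools are taken from earlier work. The change of variables which straightens the flow comes from \cite{SaP95,DaM12}, and the reduction to a scalar problem without inputs is a form of the comparison principle \cite[Theorem 3.1]{MaH20}. Closures of window constraints and earliest admissible sequences are standard in network calculus \cite{LeT01}. Time-reversed arrival patterns serve as worst cases in the thermal analysis of processors \cite{YBR13}.

Section~\ref{prelim} introduces the systems and the classes of impulse times. Section~\ref{results} contains the theorems, their proofs and the examples. Open questions are mentioned in Section~\ref{concl}.

\section{Preliminaries}\label{prelim}

Let $T=\{t_1,t_2,\dots\}\subset(t_0,\infty)$ be strictly increasing with $t_i\to\infty$. We study the system
\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=f(x(t),u(t)), & t\in[t_0,\infty)\setminus T,\\
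x(t)=g(x^-(t),u^-(t)), & t\in T,
\end{cases}
\end{equation}
where $f,g:\R^n\times\R^m\to\R^n$, the map $f$ is continuous, and the superscript ``$-$'' denotes the left limit. Inputs are bounded, right-continuous and have left limits; $\|u\|_\infty$ is the supremum norm. Solutions are right-continuous, and locally absolutely continuous between the impulses. They need not be unique.

The class $\PD$ consists of the continuous functions $\R_+\to\R_+$ which vanish exactly at zero. Its strictly increasing members form the class $\K$, and the unbounded members of $\K$ form $\Kinf$. A continuous function $\beta$ is of class $\KL$ if $\beta(\cdot,t)\in\K$ for $t\ge0$ and $\beta(\rho,\cdot)$ strictly decreases to zero for $\rho>0$.

\begin{definition}
System \eqref{sys} is \emph{ISS for the sequence $T$} if there are $\beta\in\KL$ and $\gamma\in\Kinf$ such that, for every input, every maximal solution exists on $[t_0,\infty)$ and satisfies
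\begin{equation}\label{iss}
|x(t)|\le\max\{\beta(|x(t_0)|,t-t_0),\ \gamma(\|u\|_\infty)\},\qquad t\ge t_0.
\end{equation}
It is \emph{uniformly ISS} over a set $\SSet$ of sequences if the same $\beta$ and $\gamma$ serve for all $T\in\SSet$.
\end{definition}

\begin{definition}
A \emph{dwell-time profile} is a sequence $\ell=(\ell_k)_{k\ge0}$ in $\R_+$, not identically zero, with $\ell_0=0$ and $\ell_{j+k}\ge\ell_j+\ell_k$ for all $j,k$. We put
\[
\SSet[\ell]:=\{T:\ t_{i+k}-t_i\ge\ell_k\ \text{ for all } i,k\in\N\},\qquad
\theta:=\lim_{k\to\infty}\frac{\ell_k}{k}=\sup_{k\in\N}\frac{\ell_k}{k}\in(0,\infty].
\]
\end{definition}

The limit exists and equals the supremum by Fekete's lemma. Every profile is nondecreasing. A fixed dwell-time corresponds to $\ell_k=k\theta$.

More generally, let $N(t,s)$ be the number of impulses in $(s,t]$, and let $\nu:\R_+\to[1,\infty)$ be nondecreasing and unbounded. The condition $N(t,s)\le\nu(t-s)$ for all $t\ge s\ge t_0$ is equivalent to
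\[
t_{i+k}-t_i\ge\ell_k':=\inf\{\tau:\nu(\tau)\ge k+1\},\qquad i,k\in\N.
\]
It therefore defines the class $\SSet[\ell]$, where $\ell_k$ is the maximum of $\ell'_{k_1}+\dots+\ell'_{k_j}$ over all decompositions $k=k_1+\dots+k_j$. In this way profiles describe ADT and generalized ADT conditions for destabilizing impulses.

\section{ISS over a dwell-time profile}\label{results}

\begin{definition}\label{lyap}
A continuous function $V:\R^n\to\R_+$, continuously differentiable outside the origin, is an \emph{ISS-Lyapunov function with rates} $\varphi,\alpha\in\PD$ for \eqref{sys} if there are $\psi_1,\psi_2,\chi\in\Kinf$ such that for all $x\in\R^n$, $u\in\R^m$ we have $\psi_1(|x|)\le V(x)\le\psi_2(|x|)$ and
\begin{gather}
x\ne0,\ V(x)\ge\chi(|u|)\quad\Rightarrow\quad\nabla V(x)\cdot f(x,u)\le-\varphi(V(x)),\label{flow}\\
V(g(x,u))\le\max\{\alpha(V(x)),\chi(|u|)\}.\label{jump}
\end{gather}
\end{definition}

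In \cite{DaM12} the jump condition reads $V(g(x,u))\le\alpha(V(x))$ for $V(x)\ge\chi(|u|)$. If $g$ is continuous and $g(0,0)=0$, this implies \eqref{jump} with the same $\alpha$ and a larger $\chi$, cf.\ \cite[Proposition 3.1]{DaM13}.

Given the rates, we define for $a>0$
\[
F(a):=\int_1^a\frac{ds}{\varphi(s)},\qquad G(a):=F(\alpha(a))-F(a).
\]
The function $F$ is an increasing homeomorphism of $(0,\infty)$ onto an open interval. The number $G(a)$ is the time which the flow $\dot y=-\varphi(y)$ needs to compensate a jump from the level $a$. We will use the following assumption, with some fixed $r,R>0$.

\begin{itemize}
\item[(M)] On each of the intervals $(0,r]$ and $[R,\infty)$, the function $G$ is monotone or has supremum less than $\theta$.
\end{itemize}

For rational, and more generally for semialgebraic rates, (M) holds with small $r$ and large $R$. Indeed, $G'(a)=\alpha'(a)/\varphi(\alpha(a))-1/\varphi(a)$ is then semialgebraic and does not change sign near zero or near infinity.

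\begin{theorem}\label{main}
Let $\varphi,\alpha\in\PD$, let $\ell$ be a dwell-time profile, and let {\rm(M)} hold. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] Every system \eqref{sys} having an ISS-Lyapunov function with rates $\varphi,\alpha$ is uniformly ISS over $\SSet[\ell]$.
\item[\rm(ii)] Every such system is ISS for each $T\in\SSet[\ell]$.
\item[\rm(iii)] The following three conditions hold.
\begin{itemize}
\item[\rm(C1)] $G(a)<\theta$ for all $a>0$.
\item[\rm(C2)] No infinite sequence $a_0,a_1,\ldots$ in $[R,\infty)$ satisfies
\begin{equation}\label{fw}
\int_{a_k}^{\alpha(a_{k-1})}\frac{ds}{\varphi(s)}=\ell_k-\ell_{k-1},\qquad k\in\N.
\end{equation}
\item[\rm(C3)] No infinite sequence $b_0,b_1,\ldots$ in $(0,r]$ satisfies
\begin{equation}\label{bw}
\int_{b_{k-1}}^{\alpha(b_k)}\frac{ds}{\varphi(s)}=\ell_k-\ell_{k-1},\qquad k\in\N.
\end{equation}
\end{itemize}
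\end{itemize}
\end{theorem}

The three conditions concern the scalar system with flow $\dot y=-\varphi(y)$ and jumps $y\mapsto\alpha(y)$. Condition (C1) excludes periodic solutions under equidistant admissible impulses. The numbers $a_k$ are the states just before impulses at the times $\ell_k$, and the numbers $b_k$ are the states just before impulses at the times $-\ell_k$.

We prepare the proof by four lemmas, none of which assumes (M). Call positive numbers $v_0,\dots,v_L$ a \emph{chain of length $L\ge0$} if
\begin{equation}\label{chain}
F(v_j)\le F(v_i)+\sum_{k=i}^{j-1}G(v_k)-\ell_{j-i},\qquad 0\le i<j\le L.
\end{equation}
In terms of the \emph{gaps} $d_k:=F(\alpha(v_{k-1}))-F(v_k)$ this means
\begin{equation}\label{gaps}
d_{i+1}+\dots+d_j\ge\ell_{j-i},\qquad 0\le i<j\le L.
\end{equation}
Consecutive elements of a chain form a chain. Fix $\hat\alpha\in\Kinf$ with $\hat\alpha(s)\ge\max\{s,\alpha(s)\}$. Since $d_k\ge0$, every chain satisfies $v_k\le\hat\alpha(v_{k-1})$.

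\begin{lemma}\label{short}
Let $J\subset(0,\infty)$ with $\sup_JG<\theta$, and let $\eps,\rho>0$. The chains with $v_0\le\rho$, $v_L\ge\eps$ and $v_0,\dots,v_{L-1}\in J$ have bounded length.
\end{lemma}

\begin{proof}
By \eqref{chain}, $F(\eps)-F(\rho)\le L\sup_JG-\ell_L$. The right-hand side tends to $-\infty$ as $L\to\infty$.
\end{proof}

Under (C1) the lemma applies to every compact $J\subset(0,\infty)$. Next consider the property
\begin{itemize}
\item[(B)] There is $\sigma\in\Kinf$ such that $v_L\le\sigma(v_0)$ for every chain.
\end{itemize}
Chains of length zero show that then $\sigma(s)\ge s$. Let $\sigma_0(\rho)$ be the supremum of $v_L$ over all chains with $v_0\le\rho$. Property (B) holds if and only if $\sigma_0$ is finite and $\sigma_0(\rho)\to0$ as $\rho\to0$; in this case one can take $\sigma(\rho)=\rho+\int_1^2\sigma_0(\lambda\rho)\,d\lambda$.

\begin{lemma}\label{reduction}
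For all $\varphi,\alpha\in\PD$ and all profiles, each of the statements {\rm(i)} and {\rm(ii)} holds if and only if {\rm(C1)} and {\rm(B)} hold.
\end{lemma}

\begin{proof}
Clearly (i) implies (ii).

\emph{{\rm(C1)} and {\rm(B)} imply {\rm(i)}.}
Take $T\in\SSet[\ell]$, an input $u$ and a maximal solution $x$. Put $y:=V(x)$ and $\mu:=\chi(\|u\|_\infty)$. By \eqref{flow}, $\dot y\le-\varphi(y)$ almost everywhere on the set where $y>\mu$. Hence, if $(s,t]$ contains no impulses,
\begin{gather}
y(t)\le\max\{\mu,y(s)\},\label{f1}\\
F(y(t))\le F(y(s))-(t-s)\qquad\text{if } y>\mu\text{ on }[s,t].\label{f2}
\end{gather}
By \eqref{f1} the solution is bounded between the impulses, so it exists for all $t\ge t_0$.

Let $y_k:=y^-(t_k)$, and suppose that
\begin{equation}\label{above}
y>\mu\ \text{ on }[t_k,t_{k+1})\qquad\text{and}\qquad y_{k+1}>0.
\end{equation}
By \eqref{f1} this is the case whenever $y_{k+1}>\mu$. Then \eqref{jump} gives $\mu<y(t_k)\le\alpha(y_k)$. So $y_k>0$, and \eqref{f2} yields
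\[
F(y_{k+1})\le F(y_k)+G(y_k)-(t_{k+1}-t_k).
\]
Since $T\in\SSet[\ell]$, it follows that $y_i,\dots,y_j$ is a chain if \eqref{above} holds for $k=i,\dots,j-1$.

Let $s\ge t_0$ and $M:=\max\{\mu,y(s)\}$. The first impulse time $t_k>s$ satisfies $y_k\le M$ by \eqref{f1}. If $t_j>s$ and $y_j>M$, take the last index $i<j$ with $y_i\le M$. Then $y_i,\dots,y_j$ is a chain, and $y_j\le\sigma(M)$. Thus $y_j\le\sigma(M)$ for all $t_j>s$. With $\kappa:=\hat\alpha\circ\sigma$, we obtain from \eqref{jump} and \eqref{f1}
\begin{equation}\label{ugs}
y(t)\le\kappa(\max\{\mu,y(s)\}),\qquad t\ge s\ge t_0.
\end{equation}

Now let $0<\eps<\rho$ and $y(t_0)\le\rho$, and suppose that $y>\max\{\mu,\eps\}$ on $[t_0,t]$. Then $\mu<\rho$, so $y\le\kappa(\rho)$. The values $y_k$ with $t_k\le t$ form a chain in $[\eps,\kappa(\rho)]$. By Lemma~\ref{short} their number is bounded in terms of $\eps$ and $\rho$. By \eqref{f2}, each subinterval of $[t_0,t]$ without impulses has length at most $F(\kappa(\rho))-F(\eps)$. Hence $t-t_0<\tau(\eps,\rho)$, where $\tau$ does not depend on $T$, $u$ and $x$. So every solution with $y(t_0)\le\rho$ satisfies $y(s)\le\max\{\mu,\eps\}$ for some $s\le t_0+\tau(\eps,\rho)$, and by \eqref{ugs}
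\begin{equation}\label{uag}
y(t)\le\max\{\kappa(\mu),\kappa(\eps)\},\qquad t\ge t_0+\tau(\eps,\rho).
\end{equation}

Let $B(\rho,t)$ be the supremum of the values $y(t')$ with $t'\ge t_0+\max\{t,0\}$ and $y(t')>\kappa(\mu)$, taken over all $T\in\SSet[\ell]$, all inputs and all solutions with $y(t_0)\le\rho$. Here $\sup\emptyset:=0$. The function $B$ is nondecreasing in $\rho$ and nonincreasing in $t$. By \eqref{ugs} and \eqref{uag}, $B(\rho,t)\le\kappa(\rho)$ and $B(\rho,t)\to0$ as $t\to\infty$. Therefore
\[
\tilde\beta(\rho,t):=\rho e^{-t}+\int_1^2\!\!\int_{t-1}^tB(\lambda\rho,s)\,ds\,d\lambda
\]
is a $\KL$-majorant of $B$. This gives \eqref{iss} with $\beta(\rho,t)=\psi_1^{-1}(\tilde\beta(\psi_2(\rho),t))$ and $\gamma=\psi_1^{-1}\circ\kappa\circ\chi$.

\emph{{\rm(ii)} implies {\rm(C1)} and {\rm(B)}.}
Consider the scalar system
\begin{equation}\label{test}
\begin{cases}
\dot x=-\operatorname{sgn}(x)\,\varphi(|x|), & t\notin T,\\
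x=\alpha(\max\{|x^-|,|u^-|\}), & t\in T.
\end{cases}
\end{equation}
The function $V(x)=|x|$ satisfies Definition~\ref{lyap} with any $\chi\in\Kinf$, $\chi\ge\alpha$. Along a positive solution, $F(x)$ decreases at unit speed between the impulses.

If $G(a)\ge\theta$ for some $a$, then $t_i:=t_0+iG(a)$ defines a sequence in $\SSet[\ell]$. The solution with $u=0$ and $x(t_0)=\alpha(a)$ is periodic, contrary to (ii). Hence (C1) holds.

Suppose that (B) fails. Then there is a sequence of chains of positive length, with first elements $\xi_j$ and last elements $\zeta_j$, such that
\begin{equation}\label{bad}
\sup_j\xi_j<\infty\ \text{ and }\ \zeta_j\to\infty,\qquad\text{or}\qquad \xi_j\to0\ \text{ and }\ \inf_j\zeta_j>0.
\end{equation}
To the $j$-th chain, with gaps $d_1,\dots,d_L$, assign a block of $L+1$ impulses with consecutive distances $d_1+\eps_j,\dots,d_L+\eps_j$. Let the state be $\alpha(\xi_j)$ after the first impulse of the block, and let $u=0$ from then on. The state before the last impulse is obtained by composing $\alpha$ with the maps $a\mapsto F^{-1}(F(a)-d_k-\eps_j)$. This composition is continuous in $\eps_j$ near zero and equals $\zeta_j$ for $\eps_j=0$. Fix $\eps_j>0$ for which it exceeds $\zeta_j/2$.

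Let $K_j$ be the total number of impulses in the first $j$ blocks. Form $T$ by placing the blocks one after another, with a pause of length $1+\ell_{K_j}$ before the $j$-th block. If $t_i$ and $t_{i+k}$ lie in the same block, then $t_{i+k}-t_i\ge\ell_k$ by \eqref{gaps}. If $t_{i+k}$ lies in the $j$-th block and $t_i$ in an earlier one, then $k\le K_j$ and $t_{i+k}-t_i\ge\ell_{K_j}\ge\ell_k$. Thus $T\in\SSet[\ell]$.

Take $x(t_0)=0$ and the input which equals $\xi_j$ during the pause before the $j$-th block and vanishes otherwise. The solution is zero until this block begins, then jumps to $\alpha(\xi_j)$, and later exceeds $\zeta_j/2$. ISS for $T$ gives $\zeta_j/2\le\gamma(\xi_j)$ for all $j$, which contradicts \eqref{bad}.
\end{proof}

To verify (B) it is enough to bound the length of the chains near infinity and near zero.

\begin{lemma}\label{ends}
Property {\rm(B)} follows from the next two properties.
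\begin{itemize}
\item[$(P_\infty)$] For each $\rho\ge R$, the chains in $[R,\infty)$ with $v_0\le\rho$ have bounded length.
\item[$(P_0)$] For each $\eps\in(0,r]$, the chains with $v_0,\dots,v_{L-1}\le r$ and $v_L\ge\eps$ have bounded length.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho\ge R$, consider a chain with $v_0\le\rho<v_L$, and let $i$ be the last index with $v_i\le\rho$. Then $v_{i+1},\dots,v_L$ is a chain in $[R,\infty)$ with $v_{i+1}\le\hat\alpha(\rho)$. By $(P_\infty)$ we have $L-i\le K$, where $K$ depends only on $\rho$. Hence $v_L\le\hat\alpha^K(\rho)$, where $\hat\alpha^K$ is the $K$-th iterate. So $\sigma_0$ is finite.

Let $\eps\in(0,r]$, let $K$ be the bound from $(P_0)$, and choose $\rho>0$ with $\hat\alpha^K(\rho)<\eps$. Suppose that a chain with $v_0\le\rho$ enters $[\eps,\infty)$, for the first time at the index $k$. Then $k\le K$ and $v_k\le\hat\alpha^K(\rho)<\eps$, a contradiction. Thus $\sigma_0(\rho)\le\eps$.
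\end{proof}

The \emph{forward orbit} of $a_0>0$ is obtained by solving \eqref{fw} step by step, as long as this is possible. The \emph{backward orbit} of $b_0>0$ is obtained in the same way from \eqref{bw}, by taking the smallest solution $b_k$ at each step. A smallest solution exists whenever there is a solution, because \eqref{bw} prescribes a positive value of $\alpha(b_k)$. Summing \eqref{fw} and \eqref{bw}, we see that all their solutions satisfy
\begin{equation}\label{sum}
F(a_k)=F(a_0)+\sum_{j=0}^{k-1}G(a_j)-\ell_k,\qquad
F(b_0)=F(b_k)+\sum_{j=1}^{k}G(b_j)-\ell_k.
\end{equation}
The next lemma shows that these orbits are extremal. If jumps are more expensive at high levels, the worst impulses come early. If they are more expensive at low levels, the worst impulses come late.

\begin{lemma}\label{compare}
{\rm(a)} Let $G$ be nondecreasing on $[R,\infty)$. Let $a_0>0$ and $w_0,\dots,w_L\ge R$ satisfy
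\[
F(w_k)\le F(a_0)+\sum_{j=0}^{k-1}G(w_j)-\ell_k,\qquad 0\le k\le L.
\]
Then the forward orbit of $a_0$ exists up to the index $L$, and $a_k\ge w_k$ for $0\le k\le L$.

{\rm(b)} Let $G$ be nonincreasing on $(0,r]$. Let $b_0>0$ and $w_1,\dots,w_L\in(0,r]$ satisfy
\[
F(b_0)\le F(w_k)+\sum_{j=1}^{k}G(w_j)-\ell_k,\qquad 1\le k\le L.
\]
Then the backward orbit of $b_0$ exists up to the index $L$, and $b_k\le w_k$ for $1\le k\le L$.
\end{lemma}

\begin{proof}
(a) The case $k=0$ is part of the assumption. Let the claim hold for all indices below $k$, and put $z:=F(\alpha(a_{k-1}))-(\ell_k-\ell_{k-1})$. By \eqref{sum} and the monotonicity of $G$,
\[
z=F(a_0)+\sum_{j=0}^{k-1}G(a_j)-\ell_k\ \ge\ F(a_0)+\sum_{j=0}^{k-1}G(w_j)-\ell_k\ \ge\ F(w_k).
\]
Also $z\le F(\alpha(a_{k-1}))$. So $z$ is in the range of $F$, and $a_k=F^{-1}(z)\ge w_k$.

(b) Let the claim hold for the indices $1,\dots,k-1$, and put $z:=F(b_{k-1})+\ell_k-\ell_{k-1}$. In the same way,
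\[
z=F(b_0)+\ell_k-\sum_{j=1}^{k-1}G(b_j)\ \le\ F(b_0)+\ell_k-\sum_{j=1}^{k-1}G(w_j)\ \le\ F(\alpha(w_k)).
\]
For small $b>0$ we have $F(\alpha(b))<F(b_{k-1})\le z$. Hence the equation $F(\alpha(b))=z$, which is \eqref{bw}, has a solution in $(0,w_k]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{reduction} it suffices to show that, under (C1), property (B) is equivalent to (C2) and (C3).

Assume (B). If $(a_k)$ violates (C2), then $a_0,\dots,a_L$ is a chain for every $L$, because the sum in \eqref{gaps} equals $\ell_j-\ell_i\ge\ell_{j-i}$. These chains lie in $[R,\sigma(a_0)]$, which contradicts Lemma~\ref{short}. If $(b_k)$ violates (C3), then $b_L,b_{L-1},\dots,b_0$ is a chain for every $L$, because the sum in \eqref{gaps} equals $\ell_{L-i}-\ell_{L-j}\ge\ell_{j-i}$. These chains lie in $[\sigma^{-1}(b_0),r]$, which again contradicts Lemma~\ref{short}.

Conversely, assume (C2) and (C3). We check the hypotheses of Lemma~\ref{ends}.

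If $\sup_{[R,\infty)}G<\theta$, then $(P_\infty)$ follows from Lemma~\ref{short}. By (C1) this includes the case that $G$ is nonincreasing on $[R,\infty)$. By (M), in the remaining case $G$ is nondecreasing there. Let $\rho\ge R$. By (C2) there is an index $K$ at which the forward orbit of $a_0=\rho$ is undefined or less than $R$. For any chain as in $(P_\infty)$, Lemma~\ref{compare}(a) applies with $w_k=v_k$, by \eqref{chain} with $i=0$. Hence $L<K$.

Similarly, $(P_0)$ follows from Lemma~\ref{short} unless $G$ is nonincreasing on $(0,r]$. In that case let $\eps\in(0,r]$. By (C3) there is an index $K$ at which the backward orbit of $b_0=\eps$ is undefined or greater than $r$. For any chain as in $(P_0)$, Lemma~\ref{compare}(b) applies with $w_k=v_{L-k}$, by \eqref{chain} with $j=L$. Hence $L<K$.
\end{proof}

\begin{remark}\label{auto}
By \eqref{sum}, condition (C2) holds automatically if $\sup_{[R,\infty)}G<\theta$, and (C3) holds automatically if $\sup_{(0,r]}G<\theta$. Thus \eqref{margin} implies (M) and (iii). In the setting of Definition~\ref{lyap} this recovers \cite[Theorem 1]{DaM12} and the uniform ISS estimate of \cite[Theorem 4.1(a)]{MHF20} for time-invariant rates.
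\end{remark}

\subsection{Examples}

\emph{Rates for which no finite dwell-time suffices.}
Let $\varphi(s)=s^{1+p}$ and $\alpha(s)=\lambda s$ with $p>0$, $\lambda>1$. Then $G(a)=(1-\lambda^{-p})a^{-p}/p$ is decreasing and unbounded, so \eqref{margin} fails for every $\theta$. Recursion \eqref{bw} is linear in $b_k^{-p}$ and gives
\[
\lambda^{-pk}b_k^{-p}=b_0^{-p}-p\sum_{j=1}^k\lambda^{-p(j-1)}(\ell_j-\ell_{j-1}).
\]
If the series diverges, there is no infinite positive solution. If it converges, the right-hand side stays above $r^{-p}$ for small $b_0$, and (C3) fails. Writing $\ell_k$ as the sum of its increments, we see that the series diverges exactly when
\begin{equation}\label{series}
\sum_{k=1}^\infty\lambda^{-pk}\ell_k=\infty.
\end{equation}
Moreover, \eqref{series} forces $\theta=\infty$, so that (C1) holds, and (C2) holds by Remark~\ref{auto}. Hence all systems with these rates are uniformly ISS over $\SSet[\ell]$ if and only if \eqref{series} holds.

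\medskip
\emph{Assumption {\rm(M)} cannot be omitted.}
Let $\varphi(s)=s$ and $\ell_k=k^2$, so that $F=\ln$ and $\theta=\infty$. Put $z_1:=0$ and $z_{j+1}:=z_j+(2j+1)^2$. Define a continuous nondecreasing function $A$ by
\[
A(z):=z+2\ \text{ for } z\le0,\qquad A(z):=z_{j+1}+2\ \text{ for } z\in[z_j+1,z_{j+1}],
\]
and by affine interpolation on the intervals $[z_j,z_j+1]$. Let $\alpha(s):=e^{A(\ln s)}$ and $\alpha(0):=0$.

Condition (C1) is trivial, and (C3) holds by Remark~\ref{auto}. Recursion \eqref{fw} reads $\ln a_k=A(\ln a_{k-1})-(2k-1)$. Choose $j$ with $\ln a_1\le z_j$. Since $A(z_j)=z_j+2$, induction gives $\ln a_k\le z_j+3-2k$ for $k\ge2$. So (C2) holds too.

Now take the numbers with logarithms $z_1+1,\ z_1+2,\ z_2+1,\ z_2+2,\dots$ Their gaps are $9,1,25,1,49,1,\dots$ Any $k$ consecutive gaps include one of size at least $(2\lfloor k/2\rfloor+1)^2\ge k^2$. Thus every initial segment of this unbounded sequence is a chain. So (B) fails, and by Lemma~\ref{reduction} statement (ii) fails as well.

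\subsection{Explicit conditions for a finite asymptotic dwell-time}

In this subsection $\theta<\infty$. We write
\[
D_k:=k\theta-\ell_k\ge0,\qquad \delta(a):=\theta-G(a).
\]
The number $D_k=o(k)$ is the amount by which $k$ consecutive gaps may fall short of $k\theta$. It is bounded for fixed and average dwell-time conditions. We first ask for which profiles the margin in \eqref{margin} can simply be dropped.

\begin{theorem}\label{pointwise}
Let $\ell$ be a profile with $\theta<\infty$.
\begin{itemize}
\item[\rm(a)] If $\liminf_{k\to\infty}D_k<\infty$, then for all $\varphi,\alpha\in\PD$, with or without {\rm(M)}, the statements {\rm(i)}, {\rm(ii)} and {\rm(C1)} are equivalent.
\item[\rm(b)] If $D_k\to\infty$, then there are rates which satisfy {\rm(M)} and {\rm(C1)}, but not {\rm(ii)}.
\end{itemize}
\end{theorem}

\begin{proof}
We take $r=R=1$, so that $F(r)=F(R)=0$.

(a) By Lemmas~\ref{reduction} and~\ref{ends} it is enough to derive $(P_\infty)$ and $(P_0)$ from (C1). Choose $D$ such that the set $I:=\{k\in\N:D_k\le D\}$ is infinite. A chain as in $(P_\infty)$ satisfies
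\[
F(v_k)+\sum_{j=0}^{k-1}\delta(v_j)\le F(\rho)+D,\qquad k\in I,\ k\le L.
\]
For these $k$ we thus have $v_k\in E:=\{a\ge1:F(a)\le F(\rho)+D\}$. If $F$ is unbounded above, then $E$ is compact. Otherwise $G(a)\le\sup F-F(a)\to0$ as $a\to\infty$. In both cases $\delta_0:=\inf_E\delta>0$. Consequently
\[
\delta_0\,\#\{j\in I:j<k\}\le F(\rho)+D,\qquad k\in I,\ k\le L.
\]
Since $I$ is infinite, $L$ is bounded.

For a chain as in $(P_0)$ put $w_k:=v_{L-k}$. Then
\[
-F(w_k)+\sum_{j=1}^{k}\delta(w_j)\le D-F(\eps),\qquad k\in I,\ k\le L.
\]
The same argument applies with $E:=\{a\in(0,1]:F(a)\ge F(\eps)-D\}$. This set is compact if $F$ is unbounded below, and otherwise $G(a)\le F(\alpha(a))-\inf F\to0$ as $a\to0$.

(b) Since $D_k\to\infty$, there is a continuous nonincreasing function $h:\R\to(0,\theta)$ with $h(D_k)\le2^{-k}$ for all $k\ge0$. Let $\varphi(s)=s$ and $\alpha(s)=se^{\theta-h(\ln s)}$. Then $G(a)=\theta-h(\ln a)$ is nondecreasing and less than $\theta$. Because $\sum_kh(D_k)\le2$, Lemma~\ref{compare}(a) applies for every $L$ with $w_k=e^{D_k}$ and $a_0=e^2$. So (C2) fails, and by Theorem~\ref{main} so does (ii).
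\end{proof}

If $D_k\to\infty$, stability depends on the balance between the growth of $D_k$ and the decay of $\delta$. For power laws the threshold can be computed.

\begin{theorem}\label{power}
Let $\theta<\infty$, and let {\rm(M)} and {\rm(C1)} hold. Assume that for some $p,c>0$
\begin{equation}\label{asym}
|F(a)|\to\infty\qquad\text{and}\qquad\delta(a)\,|F(a)|^p\to c
\end{equation}
as $a\to\infty$. Put
\[
q:=\frac1{p+1},\qquad C^*:=\frac{p+1}{p}\bigl(p(p+1)c\bigr)^{q}.
\]
Then {\rm(C2)} holds if $\limsup_{k\to\infty}D_k/k^q<C^*$, and fails if $\liminf_{k\to\infty}D_k/k^q>C^*$. If \eqref{asym} is assumed as $a\to0$ instead, the same is true for {\rm(C3)}.
\end{theorem}

\begin{proof}
We treat both cases together. For $a\to\infty$ put $z_*:=F(R)$ and $W(z):=F^{-1}(z)$. For $a\to0$ put $z_*:=-F(r)$ and $W(z):=F^{-1}(-z)$. Let $h(z):=\delta(W(z))$ for $z\ge z_*$.

The function $h$ is positive and $h(z)\sim cz^{-p}$ as $z\to\infty$. By (M) it is therefore nonincreasing, so $G$ has the monotonicity required in Lemma~\ref{compare}. Since $1-pq=q$, for every $\lambda>0$
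\begin{equation}\label{hsum}
\lim_{k\to\infty}k^{-q}\sum_{j=0}^kh(z_*+\lambda j^q)=(p+1)c\lambda^{-p}.
\end{equation}
Differentiation shows that
\begin{equation}\label{min}
C^*=\min_{\lambda>0}\bigl(\lambda+(p+1)c\lambda^{-p}\bigr).
\end{equation}

Suppose that the condition in question fails and that $C:=\limsup D_k/k^q$ is finite. Write the violating sequence as $W(z_k)$ with $z_k\ge z_*$. In both cases \eqref{sum} gives
\[
z_k+\sum_{j=1}^{k-1}h(z_j)\le z_0+D_k.
\]
Hence $\lambda_0:=\limsup z_k/k^q$ lies in $[0,C]$. If $\lambda>\lambda_0$, then $h(z_j)\ge h(z_*+\lambda j^q)$ for all large $j$. By \eqref{hsum} and \eqref{min},
\[
C\ge\lambda_0+(p+1)c\lambda^{-p}\ge\lambda_0+C^*-\lambda.
\]
Letting $\lambda\downarrow\lambda_0$ we get $C\ge C^*$. This proves the first assertion.

Now let $\liminf D_k/k^q>C^*$. Put $z_k:=z_*+\lambda k^q$, where $\lambda$ is the minimizer in \eqref{min}. By \eqref{hsum} there is $Z\ge z_*$ with
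\[
z_k+\sum_{j=0}^kh(z_j)\le Z+D_k,\qquad k\ge0.
\]
Thus Lemma~\ref{compare} applies for every $L$ with $w_k=W(z_k)$, and with $a_0=W(Z)$ or $b_0=W(Z)$, respectively. The resulting orbit violates (C2) or (C3), respectively.
\end{proof}

\subsection{An example with a square-root threshold}

Consider the example of Dashkovskiy and Mironchenko \cite{DaM12},
\begin{equation}\label{ex}
\begin{cases}
\dot x=-x^3+u, & t\notin T,\\
x=x^-+(x^-)^3+u^-, & t\in T.
\end{cases}
\end{equation}
Let $\ell_k:=\max\{0,k-C\sqrt k\}$ with $C\ge0$. Since $\ell_k/k$ is nondecreasing with limit $1$, this is a profile with $\theta=1$. We prove the following: \emph{system \eqref{ex} is uniformly ISS over $\SSet[\ell]$ if $C<\sqrt6$, and there is $T\in\SSet[\ell]$ for which it is not ISS if $C\ge\sqrt6$.}

Without inputs the rates of $|x|$ are $\varphi_0(s)=s^3$ and $\alpha_0(s)=s+s^3$. The corresponding functions are
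\[
F_0(a)=\frac12-\frac1{2a^2},\qquad G_0(a)=\frac{2+a^2}{2(1+a^2)^2}.
\]
The function $G_0$ is decreasing, and
\begin{equation}\label{g0}
\tfrac12\min\{a^2,1\}\ \le\ 1-G_0(a)=\frac{a^2(3+2a^2)}{2(1+a^2)^2}\ \le\ \tfrac32a^2.
\end{equation}

\emph{The case $C<\sqrt6$.}
Put $\omega(s):=\min\{s^4,1\}/200$ and $\eta(s):=s^3\omega(s)$. Then $V(x)=|x|$ is an ISS-Lyapunov function with
\[
\varphi=\varphi_0-\eta,\qquad\alpha=\alpha_0+\eta,\qquad\chi=\alpha\circ\eta^{-1}.
\]
Indeed, if $|u|\le\eta(|x|)$, then both rate inequalities hold. Otherwise $|x|<\eta^{-1}(|u|)\le\chi(|u|)$ and $|x+x^3+u|\le\chi(|u|)$.

Since $\omega$ is nondecreasing and $\int_{\alpha_0(a)}^{\alpha(a)}s^{-3}\,ds\le\omega(a)$, we have
\begin{equation}\label{gg}
G_0(a)\le G(a)\le\frac{G_0(a)+\omega(a)}{1-\omega(\alpha(a))}.
\end{equation}
For $a\le1$ we have $\alpha(a)\le3a$. Hence, for all $a>0$,
\[
\omega(a)+\omega(\alpha(a))\le82\,\omega(a)<\tfrac12\min\{a^2,1\}.
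\]
By \eqref{g0} and \eqref{gg} this gives $G<1$, that is, (C1). Near zero $G'$ is rational, and $G(a)\to0$ as $a\to\infty$. So (M) holds, and (C2) holds by Remark~\ref{auto}.

As $a\to0$, \eqref{gg} gives $G(a)=G_0(a)+O(a^4)$. Thus $\delta(a)\sim\frac32a^2$, while $|F(a)|\sim1/(2a^2)$. So \eqref{asym} holds with $p=1$ and $c=3/4$, and $C^*=\sqrt6$. Theorem~\ref{power} yields (C3), and Theorem~\ref{main} yields uniform ISS.

\emph{The case $C\ge\sqrt6$.}
We use the rates $\varphi_0,\alpha_0$, with $r=1$ and $w_k:=(6k)^{-1/4}$. By \eqref{g0},
\[
\sum_{j=1}^k\bigl(1-G_0(w_j)\bigr)\le\frac32\sum_{j=1}^k\frac1{\sqrt{6j}}\le\frac12\sqrt{6k}.
\]
Therefore
\[
F_0(w_k)+\sum_{j=1}^kG_0(w_j)-\ell_k\ \ge\ \frac12-\sqrt{6k}+D_k.
\]
The right-hand side is bounded below, as $D_k=C\sqrt k$ for large $k$. By Lemma~\ref{compare}(b), a sufficiently small $b_0$ has an infinite backward orbit with $b_k\le w_k\to0$.

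Build $T\in\SSet[\ell]$ from the chains $b_j,\dots,b_0$, $j\in\N$, as in the proof of Lemma~\ref{reduction}. Start \eqref{ex} at zero, apply the input $\alpha_0(b_j)$ on a short interval ending at the first impulse of the $j$-th block, and put $u=0$ otherwise. As this interval shrinks, the state after the impulse tends to $\alpha_0(b_j)$. For $u=0$ the positive solutions of \eqref{ex} and \eqref{test} coincide. So, for a sufficiently short interval, the solution exceeds $b_0/2$ during the block. Since $\alpha_0(b_j)\to0$, system \eqref{ex} is not ISS for $T$.

\begin{remark}
No ISS-Lyapunov function of \eqref{ex} in the sense of Definition~\ref{lyap} satisfies \eqref{margin} with $\theta=1$, since by Remark~\ref{auto} it would give uniform ISS for every $C$. Thus the stability for $C<\sqrt6$ cannot be obtained from \eqref{margin} by a better choice of $V$.
\end{remark}

\section{Conclusion}\label{concl}

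For positive definite rates whose compensation time $G$ is monotone near zero and near infinity, we have characterized the dwell-time profiles over which all systems with these rates are uniformly ISS. If the criterion fails, ISS is lost already for one scalar system and one admissible sequence. The criterion covers the critical case $\sup G=\theta$ as well as unbounded $G$, and it gives explicit thresholds for margins of power type.

If $G$ oscillates and $\theta=\infty$ or $D_k\to\infty$, the characterization in Lemma~\ref{reduction} remains valid, but in general it does not reduce to the two recursions. A practical test for such rates remains open. Unstable flows with stabilizing impulses have not been treated here, and it would be interesting to find the corresponding criterion for them.

\end{document}
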